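# Forward Regression With Bounded Lookahead and Deletion Attains the Best-Subset Rate on All Matérn Designs of Non-Integer Smoothness

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Guarantees for Forward Regression usually need eigenvalue or irrepresentability conditions, which deteriorate when predictors are measured at nearby times or places. This paper studies a stepwise search that adds up to $w$ predictors, or deletes one, at each move. We give a condition on the design that is necessary and sufficient, up to constants, for all local optima to be near-optimal subsets, for every response and every sub-design. We then prove that it holds when the predictors are values of a Matérn field of non-integer smoothness $\nu$ at arbitrary distinct sites of $\mathbb R^D$. The lookahead $w$ and the constant in the condition depend only on $\nu$ and $D$. The proof uses Fefferman's finiteness theorem for smooth interpolation. With independent Gaussian rows, sub-Gaussian errors of variance $\sigma^2$, $k$ relevant predictors among $d$, and $n\gtrsim k\log d$ observations, a residual-based stopping rule gives prediction error $O(\sigma^2k\log d/n)$. It selects the true model exactly if also $n\gtrsim\sigma^2\log d/\Delta$, where $\Delta$ is a local identifiability margin. The procedure is not told the sites, $k$ or $\sigma$, and each move examines $O(d^w)$ models.

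**INDEX TERMS** Forward regression, best subset selection, selection consistency, Matérn covariance, Whitney extension.

## I. INTRODUCTION

Many high-dimensional data sets record one quantity at many times or places. Adding sites makes neighboring predictors almost linearly dependent. A sparse model is still desirable, because it identifies the few sites that affect the response. Best Subset Selection can find such a model, but its cost grows exponentially with the number of relevant predictors.

### A. BACKGROUND

Forward Regression (FR) is the classical cheap substitute. At each step it adds the predictor that most reduces the residual sum of squares. Wang (2009) proved its screening consistency under eigenvalue bounds. Xie et al. (2020) aimed at exact selection by stopping FR when the residual sum of squares reaches the noise level. They assumed eigenvalue bounds and the exact recovery condition of Tropp (2004).

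Their best simulation results were for autoregressive predictors. That design is the simplest member of the Matérn family, the standard covariance model of spatial statistics (Stein, 1999). Over this family, no eigenvalue bound holds uniformly.

### B. MOTIVATION

Two questions follow. Which property of a design allows stepwise search to replace Best Subset Selection? Do spatially correlated predictors have it? We obtain three results.

1. One inequality about additions characterizes the designs on which all local optima are near-optimal, for every response and sub-design. No separate assumption about deletions is needed (Theorem 1).
2. Every Matérn design of non-integer smoothness satisfies this inequality, with lookahead and constant independent of the number and positions of the sites (Theorem 2).
3. For Gaussian rows satisfying the inequality and sub-Gaussian errors, a stopping rule attains the best-subset prediction rate from order $k\log d$ observations. It also gives exact selection under a signal condition that is necessary up to a logarithmic factor (Theorem 3 and Proposition 1).

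Section II reviews earlier work. Section III gives the algorithm and the proofs. Section IV analyzes three examples, and Section V concludes.

## II. LITERATURE REVIEW OF VARIABLE SELECTION

Consider the model

$$y=X\beta+\varepsilon,\tag{1}$$

where $X\in\mathbb R^{n\times d}$, $d\ge2$, and $\beta$ has support $T$ of size $k\ge1$. Let $\Pi_S$ be the projection onto the columns indexed by $S$, and let $R(S)=\|y-\Pi_Sy\|^2$.

Best Subset Selection has prediction error $O(\sigma^2k\log d/n)$ however ill-conditioned the design is. Its selection properties were studied by Wainwright (2009) and Gao and Aragam (2025). Under complexity assumptions, efficient sparse estimators cannot match it on all designs (Zhang et al., 2014; Lin et al., 2026).

The Lasso attains this rate under restricted eigenvalue conditions (Bickel et al., 2009). Related conditions underlie the analyses of FR by Kozbur (2017), of forward-backward selection by Zhang (2011), and of residual-based stopping by Cai and Wang (2011) and Stankewitz (2022). Das and Kempe (2011) introduced the submodularity ratio. Our condition is a block version of that idea, and our use of deletions follows Zhang (2011).

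The closest work concerns ill-conditioned random designs. Kelner et al. (2020) treated predictors and responses that are jointly walk-summable. Kelner et al. (2021) showed that the Lasso can need order $\sqrt d$ observations for random-walk predictors. They obtained nearly optimal prediction when the dependency graph is known and has small treewidth. Kelner et al. (2023) used expansions in dictionaries with small $\ell_1$ norm, an idea that reappears in Lemma 1. Chandrasekaran et al. (2025) allowed general designs but required a random support. Koltchinskii and Minsker (2014) treated predictors sampled from a process, with bounds that rely on well-separated relevant sites. Matérn fields at scattered sites generally have dense dependency graphs. To our knowledge, no polynomial-time method was known to attain the best-subset rate uniformly over them.

Our main tool comes from interpolation theory. Fefferman (2005) showed that constrained interpolation by a Hölder function can be tested on subsets of bounded size. Fefferman et al. (2014) studied Sobolev interpolation with integrability exponent larger than the dimension. We need exponent two in every dimension, with an arbitrary set of prescribed zeros. Our gluing argument uses Whitney's partitions of unity and a linear count of active scales, similar to that in Fefferman and Klartag (2009).

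## III. SELECTION CONSISTENCY OF FR WITH LOOKAHEAD

### A. MODEL SETUP AND TECHNICAL CONDITIONS

Let $\Sigma$ be a Gram matrix whose principal submatrices of order at most $M$ are nonsingular. For disjoint $S,U$, write $\Sigma_{U|S}=\Sigma_{UU}-\Sigma_{US}\Sigma_{SS}^{-1}\Sigma_{SU}$.

**Definition 1:** Let $w\ge1$ be an integer and $\kappa\ge1$. The matrix $\Sigma$ satisfies the *lookahead condition* $\mathrm{LA}(w,\kappa)$ of order $M$ if

$$z^\top\Sigma_{U|S}^{-1}z\le\kappa|U|\max_{B\subset U,\ |B|\le w}z_B^\top\Sigma_{B|S}^{-1}z_B\tag{2}$$

for all disjoint $S,U$ with $U\neq\emptyset$ and $|S\cup U|\le M$, and all $z\in\mathbb R^U$.

If $\Sigma=X^\top X$ and $z=X_U^\top(I-\Pi_S)y$, then $z_B^\top\Sigma_{B|S}^{-1}z_B=R(S)-R(S\cup B)$. Every $z$ arises from some $y$. Thus (2) says that the best $w$ members of $U$ earn a share $1/(\kappa|U|)$ of the gain from all of $U$. Rescaling predictors does not affect the condition.

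**Definition 2:** Let $\nu>0$ and $s=\nu+D/2$. Let $Z$ be the centered stationary Gaussian field on $\mathbb R^D$ with covariance

$$\varrho(u)=(2\pi)^{-D}\int e^{\mathrm i\omega\cdot u}(1+|\omega|^2)^{-s}\,d\omega .$$

A *Matérn design* of smoothness $\nu$ has predictors

$$X_j=c_j\{Z(t_j)+\varsigma_je_j\},\qquad j=1,\dots,d.$$

The sites $t_j$ are distinct, $c_j\ne0$, $\varsigma_j\ge0$, and the $e_j$ are independent standard normal variables, independent of $Z$.

Since the sites are arbitrary, this includes every range parameter, geometric anisotropy and one-to-one deformation of space. The $\varsigma_j$ allow measurement error and may vanish.

Fix $\delta\in(0,1/2]$. Put $\ell=\log(d/\delta)$, $\Gamma=\kappa w^2$, and

$$\Delta=\min_{j\in T}\ \min_{|B|\le w-1}\ \beta_j^2\operatorname{Var}\big(X_j\mid X_{(T\cup B)\setminus\{j\}}\big).\tag{3}$$

This is the smallest loss from replacing one relevant predictor by at most $w-1$ others and refitting.

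**Technical Conditions**

**(C1)** The rows of $X$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. The errors are i.i.d. and independent of $X$. They have mean zero and variance $\sigma^2>0$, and $Ee^{u\varepsilon_i}\le e^{K^2\sigma^2u^2/2}$ for all real $u$, where $K\ge1$.

**(C2)** $\Sigma$ satisfies $\mathrm{LA}(w,\kappa)$ of order $d$.

**(C3)** $n\ge C_1\Gamma^2k\ell$.

**(C4)** $n\Delta\ge C_1\Gamma^5\sigma^2\ell$.

Here $C_1$ is a sufficiently large constant depending only on $K$.

### B. FR ALGORITHM WITH LOOKAHEAD

Write $R_\tau(S)=R(S)+\tau|S|$. A *move* adds at most $w$ predictors or deletes one. A set $S\subset A$ is *$\tau$-stable in $A$* if no move within $A$ lowers $R_\tau$ by $\tau/2$ or more.

**Algorithm 1** (inputs $w$ and $\lambda$)

- **Step 1 (Initialization).** Set $S=\emptyset$ and $\tau=\|y\|^2$.
- **Step 2 (Search).** While some move lowers $R_\tau$ by at least $\tau/2$, make the best such move.
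- **Step 3 (Stopping Rule).** If $\tau\le\lambda R(S)$, return $\hat S=S$ and its least squares estimate $\hat\beta$. Otherwise halve $\tau$ and return to Step 2.

### C. MAIN RESULTS

We begin with the dual form of (2). For $\gamma\in\mathbb R^U$, let $|\gamma|_S^2=\gamma^\top\Sigma_{U|S}\gamma$. This is the squared distance of $\sum_j\gamma_jX_j$ from the span of the predictors in $S$.

**Lemma 1:** Suppose that $\Sigma$ satisfies $\mathrm{LA}(w,\kappa)$ of order $M$.

(a) For $S,U$ as in Definition 1, every $\gamma\in\mathbb R^U$ is a sum of vectors $\gamma^B$, supported on sets $B\subset U$ with $|B|\le w$, such that

$$\sum_B|\gamma^B|_S\le\sqrt{\kappa|U|}\;|\gamma|_S.\tag{4}$$

(b) If $c>0$ and $c\,\Sigma_{AA}\preceq\Sigma'_{AA}\preceq c'\Sigma_{AA}$ whenever $|A|\le M$, then $\Sigma'$ satisfies $\mathrm{LA}(w,\kappa c'/c)$ of order $M$.

**Proof of Lemma 1:** The minimum of the left side of (4) over all decompositions is a norm on $\mathbb R^U$. Its dual norm is $\max_B(z_B^\top\Sigma_{B|S}^{-1}z_B)^{1/2}$. The dual of $|\cdot|_S$ is $(z^\top\Sigma_{U|S}^{-1}z)^{1/2}$. Hence (4) is the dual of (2). Part (b) follows because Schur complements preserve the semidefinite order. ∎

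In the next theorem, $T$ denotes an arbitrary comparison set.

**Theorem 1:** Let $X$ be a fixed matrix in which every set of at most $M$ columns is linearly independent.

(a) Suppose that $X^\top X$ satisfies $\mathrm{LA}(w,\kappa)$ of order $M$. For every $y$, every $\tau>0$, and all $S,T$ with $|S\cup T|\le M$ such that $S$ is $\tau$-stable in $S\cup T$,

$$R(S)+\frac{\tau}{32\Gamma}|S\setminus T|\le R(T)+4\Gamma\tau|T\setminus S|.\tag{5}$$

(b) Conversely, let $b\ge1$. If $R(S)\le R(T)+b\tau|T\setminus S|$ for all such $y,\tau,S,T$, then $X^\top X$ satisfies $\mathrm{LA}(w,b)$ of order $M$.

**Proof of Theorem 1:** Put $\Sigma=X^\top X$, $U=T\setminus S$, $V=S\setminus T$, $m=|U|$ and $q=|V|$.

**Step 1 (Additions).** By stability, adding at most $w$ members of $U$ gains less than $(w+\frac12)\tau$. Therefore (2) gives

$$G:=R(S)-R(S\cup T)\le\tfrac32\Gamma\tau m.\tag{6}$$

**Step 2 (Deletions).** We show that

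$$\tau q\le16\Gamma\big(\tau m+\|\Pi_Sy-\Pi_Ty\|^2\big).\tag{7}$$

We may assume $q>16\Gamma m$, so that $m+q\le2q$. Let $\Theta=\Sigma_{U\cup V|S\cap T}^{-1}$, and rescale the columns so that $\Theta_{jj}=1$. Then $|\gamma_j|\le|\gamma|_{S\cap T}$ for every $\gamma\in\mathbb R^{U\cup V}$. Applying this to each term of (4) gives

$$\|\gamma\|_1\le\sqrt{2\Gamma q}\;|\gamma|_{S\cap T}.\tag{8}$$

By duality, $u^\top\Theta u\le2\Gamma q$ whenever $\|u\|_\infty\le1$.

Let $\Lambda=\Theta_{VU}\Theta_{UU}^{-1}\Theta_{UV}$, with $\Lambda=0$ if $m=0$. It is the Gram matrix of some vectors $v_j\in\mathbb R^m$, $j\in V$. Since $\Lambda\preceq\Theta_{VV}$, every signed sum of the $v_j$ has length at most $\sqrt{2\Gamma q}$. Hence

$$\sum_{j\in V}|v_j^\top g|\le\sqrt{2\Gamma q}\,\|g\|\qquad(g\in\mathbb R^m).$$

Average over a standard Gaussian $g$, as in the little Grothendieck inequality. This gives

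$$\sum_{j\in V}\|v_j\|\le\sqrt{\pi\Gamma qm}\le q/2 .$$

Write $\Pi_Sy=X\theta$ and $\Pi_Ty=X\theta'$, with $\theta,\theta'$ supported on $S,T$. Since $\Sigma_{V|S\cap T}^{-1}=\Theta_{VV}-\Lambda$, deleting $j\in V$ raises $R$ by $\theta_j^2/(1-\|v_j\|^2)$. By stability this exceeds $\tau/2$. Thus $|\theta_j|\ge\sqrt{\tau/2}\,(1-\|v_j\|)$.

Apply (8) to $\gamma=(\theta-\theta')_{U\cup V}$, which equals $\theta$ on $V$. We obtain

$$\sqrt{\tau/2}\;\frac q2\le\sqrt{2\Gamma q}\,\|\Pi_Sy-\Pi_Ty\|,$$

which proves (7).

**Step 3 (Combination).** Comparing both projections with $\Pi_{S\cup T}y$ gives

$$\|\Pi_Sy-\Pi_Ty\|^2\le4G+2\{R(T)-R(S)\}.$$

By (6) and (7), $\tau q\le16\Gamma[7\Gamma\tau m+2\{R(T)-R(S)\}]$. This implies (5).

**Step 4 (Converse).** Fix $y$ and sets $S,U$ as in Definition 1. Let $g_0$ be the largest gain from adding at most $w$ members of $U$ to $S$, and take $\tau>g_0$. Add to $y$ a large multiple of the sum of the columns in $S$. This changes no gain and makes every deletion cost more than $\tau$. Now $S$ is $\tau$-stable in $T=S\cup U$, so $R(S)-R(S\cup U)\le b\tau|U|$. Letting $\tau\downarrow g_0$ gives (2). ∎

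To verify (2) for Matérn designs, we need two more lemmas. Until the end of the proof of Theorem 2, $\nu$ is not an integer, and all implicit constants depend only on $\nu$ and $D$.

Put $p=\lfloor\nu\rfloor$ and $N=\lfloor s\rfloor+1$. The function $\varrho$ is the reproducing kernel of the Sobolev space $H^s(\mathbb R^D)$ with norm

$$\|F\|_s^2=\int(1+|\omega|^2)^s|\hat F(\omega)|^2d\omega,$$

where the Fourier transform is unitary. Let $\|F\|_{C^\nu}$ be the maximum of the sup norms of the derivatives of order at most $p$ and the $(\nu-p)$-Hölder constants of those of order $p$. The Sobolev embedding gives $\|F\|_{C^\nu}\lesssim\|F\|_s$. Write $J_xF$ for the Taylor polynomial of degree $p$ at $x$.

For $0<r\le1$, a *cutoff at $(x,r)$* is a smooth function $\chi$ supported in the ball $B(x,4r)$, with $|\partial^\alpha\chi|\lesssim r^{-|\alpha|}$ for $|\alpha|\le N$. An *atom at $(x,r)$* is $r^\nu$ times such a cutoff. A family of functions has *bounded overlap* if $O(1)$ of them are nonzero at each point. Fix a smooth $\zeta:\mathbb R^D\to[0,1]$ that equals one on $B(0,3)$ and is supported in $B(0,4)$.

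**Lemma 2:**

(a) A finite family with bounded overlap satisfies $\|\sum_iF_i\|_s^2\lesssim\sum_i\|F_i\|_s^2$.

(b) Consider $u$ atoms with radii in $\{1,\frac12,\frac14,\dots\}$, where the atoms of each radius have bounded overlap. Their sum has squared norm $\lesssim u$. A single atom of any radius has norm $\lesssim1$.

(c) If $\chi$ is a cutoff at $(x,r)$, then $\|\chi(F-J_xF)\|_s\lesssim\|F\|_s$.

**Proof of Lemma 2:** (a) By Plancherel's identity, $\|F\|_s^2$ is equivalent to

$$\|F\|_{L^2}^2+\iint\Big|\sum_{i=0}^N(-1)^i\binom NiF(x+iv)\Big|^2\frac{dx\,dv}{|v|^{2s+D}}.$$

For each $(x,v)$, only $O(1)$ members of the family contribute. Apply the Cauchy–Schwarz inequality.

(b) Let $A_i$ be the sum of the $u_i$ atoms of radius $2^{-i}$. The derivative bounds and bounded overlap give

$$\|A_i\|_{L^2}^2\lesssim u_i4^{-is},\qquad\|A_i\|_N^2\lesssim u_i4^{i(N-s)}.$$

Put $a_i(\omega)=4^{is}\{1+4^{-iN}(1+|\omega|^2)^N\}$. Then $\int a_i|\hat A_i|^2\lesssim u_i$. Summing two geometric series gives $\sum_i1/a_i\lesssim(1+|\omega|^2)^{-s}$. By Cauchy–Schwarz,

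$$\Big\|\sum_iA_i\Big\|_s^2\lesssim\sum_i\int a_i|\hat A_i|^2\lesssim u.$$

For a single atom, round its radius up to a power of two.

(c) Assume $\|F\|_s=1$. Split $F=F_0+F_1$ into frequencies $|\omega|\le1/r$ and $|\omega|>1/r$. Cauchy–Schwarz in the Fourier integral gives

$$\sup|\partial^\alpha F_1|\lesssim r^{\nu-|\alpha|}\quad(|\alpha|\le p),\qquad
\sup|\partial^\alpha F_0|\lesssim r^{\nu-|\alpha|}\quad(p<|\alpha|\le N).$$

These bounds use $p<\nu<p+1$. By Taylor's theorem, $\chi J_xF_1$ and $\chi(F_0-J_xF_0)$ are atoms, so (b) bounds them.

For $\chi F_1$, use the norm with weight $(r^{-2}+|\omega|^2)^s$. It dominates $\|\cdot\|_s$, and $F_1$ has size $O(1)$ in it. Multiplication by $\chi$ is bounded in this norm, uniformly in $r$. Indeed, after dilation it is multiplication on $H^s$ by a function with $N$ bounded derivatives. That map is bounded on $L^2$ and $H^N$, hence on $H^s$ by interpolation. ∎

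The next lemma joins local interpolants at a cost that does not depend on the distances between the points.

**Lemma 3:** Let $E\subset\mathbb R^D$ be finite. There are smooth compactly supported functions $\Psi_x\ge0$, $x\in E$, with $\sum_x\Psi_x\le1$ and $\Psi_x(x)=1$, that have the following property. If $\|F_x\|_s\le1$ and $J_xF_x=J_xF^*$ for all $x\in E$, where $\|F^*\|_{C^\nu}\le1$, then

$$\Big\|\sum_{x\in E}\Psi_xF_x\Big\|_s^2\lesssim|E|.$$

**Proof of Lemma 3:**

**Step 1 (Construction).** Put $r_i=2^{-i}$. Choose $I\ge0$ so that distinct points of $E$ are more than $8r_I$ apart. Choose $E_0\subset\dots\subset E_I=E$, where $E_i$ is a maximal subset of $E$ with pairwise distances at least $r_i$. Order each $E_i$ and define

$$\zeta_{i,x}=\zeta\Big(\frac{\cdot-x}{r_i}\Big),\qquad
\varphi_{i,x}=\zeta_{i,x}\prod_{x'\in E_i,\ x'<x}(1-\zeta_{i,x'}),\qquad
\Phi_i=\sum_{x\in E_i}\varphi_{i,x}.$$

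For each $i$, the $\varphi_{i,x}$ are cutoffs at $(x,r_i)$ with bounded overlap. Also $\Phi_i=1-\prod_x(1-\zeta_{i,x})$ equals one within distance $2r_i$ of $E$. Hence $\Phi_i=1$ on the support of $\Phi_{i+1}$.

Set $\Phi_{I+1}=0$ and $\varphi_{I+1,x}=0$, and define

$$\psi_{i,x}=\varphi_{i,x}(1-\Phi_{i+1}),\qquad\Psi_x=\sum_{i:\ x\in E_i}\psi_{i,x}.$$

Then $\sum_x\Psi_x=\sum_i(\Phi_i-\Phi_{i+1})=\Phi_0\le1$. Since $\psi_{I,x}(x)=1$, we have $\Psi_x(x)=1$.

At a point where $\psi_{i,x}\ne0$, all $\Phi_{i'}$ with $i'<i$ equal one. So at most two levels contribute at any point, and the whole family $(\psi_{i,x})$ has bounded overlap.

**Step 2 (Counting).** Call $(i,x,x')$ a *close triple* if $i<I$ and $x,x'$ are distinct points of $E_{i+1}$ with $|x-x'|\le8r_i$. When $i\ge4$, they cannot both belong to $E_{i-4}$. Thus one of them first appears at a level between $i-3$ and $i+1$, and this also holds when $i<4$.

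Charge the triple to that point. Each point is charged at no more than five levels. By separation, it has $O(1)$ partners at each level. There are therefore $O(|E|)$ close triples.

**Step 3 (Polynomial Part).** Let $P_x=J_xF^*$. Using $\Phi_i=1$ on the support of $\Phi_{i+1}$, we get

$$\sum_x\Psi_xP_x=\sum_{x\in E_0}\varphi_{0,x}P_x+\sum_{i<I}\ \sum_{x\in E_i,\ x'\in E_{i+1}}\varphi_{i,x}\varphi_{i+1,x'}(P_{x'}-P_x).$$

Each term of the first sum is an atom of radius one. Each nonzero term of the second sum comes from a close triple. For such a triple, Taylor's theorem for $F^*$ gives $|\partial^\alpha(P_{x'}-P_x)|\lesssim r_i^{\nu-|\alpha|}$ on $B(x,4r_i)$. The term is therefore an atom at $(x,r_i)$. Lemma 2(b) yields $\|\sum_x\Psi_xP_x\|_s^2\lesssim|E|$.

**Step 4 (Remainder).** For $x\in E_i$, call level $i$ *crowded for $x$* if some $(i,x,x')$ is a close triple. At an uncrowded level, $\Phi_{i+1}=\varphi_{i+1,x}$ on the support of $\varphi_{i,x}$, and $\varphi_{i,x}=1$ on the support of $\varphi_{i+1,x}$. Hence

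$$\psi_{i,x}=\varphi_{i,x}-\varphi_{i+1,x}.$$

For each $x$, divide its levels into blocks, each of which is a single crowded level or a maximal run of uncrowded levels. By Step 2 there are $O(|E|)$ blocks in total.

The sum of $\psi_{i,x}$ over a block is a cutoff centered at $x$ or, by telescoping, a difference of two such cutoffs. By Lemma 2(c), its product with $F_x-P_x$ has norm $O(1)$. These products have bounded overlap by Step 1. Lemma 2(a) gives $\|\sum_x\Psi_x(F_x-P_x)\|_s^2\lesssim|E|$. Together with Step 3, this proves the lemma. ∎

We also use the main theorem of Fefferman (2005), with modulus of continuity $r^{\nu-p}$. Let $\mathcal P$ be the space of polynomials of degree at most $p$. A closed, convex, symmetric set $\mathcal K\subset\mathcal P$ is *Whitney convex at $x$ with constant $A$* if the following holds. Whenever $P\in\mathcal K$, $Q\in\mathcal P$ and $0<r\le1$ satisfy

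$$|\partial^\alpha P(x)|\le r^{\nu-|\alpha|},\qquad|\partial^\alpha Q(x)|\le r^{-|\alpha|}\qquad(|\alpha|\le p),\tag{9}$$

we have $J_x(PQ)\in A\mathcal K$.

**Finiteness Theorem (Fefferman):** There is an integer $w=w(p,D)$ with the following property. Let $E\subset\mathbb R^D$ be finite. For each $x\in E$, let $f_x\in\mathcal P$, and let $\mathcal K_x$ be Whitney convex at $x$ with constant $A$. Suppose that every $B\subset E$ with $|B|\le w$ admits a function $F_B$ with $\|F_B\|_{C^\nu}\le1$ and $J_xF_B\in f_x+\mathcal K_x$ for $x\in B$. Then there is a function $F^*$ with

$$\|F^*\|_{C^\nu}\le A',\qquad J_xF^*\in f_x+A'\mathcal K_x\quad(x\in E),$$

where $A'$ depends only on $A$, $p$ and $D$.

Fefferman treats $p\ge1$. For $p=0$ the statement is elementary with $w=2$. Write $(f_x+\mathcal K_x)\cap[-1,1]=[a_x,b_x]$. The hypothesis gives $a_x\le b_{x'}+|x-x'|^\nu$, so $F^*=\min\{1,\min_x(b_x+|\cdot-x|^\nu)\}$ works.

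**Theorem 2:** Let $\nu>0$ be a non-integer and $D\ge1$. There are $w$ and $\kappa$, depending only on $\nu$ and $D$, such that the covariance of every Matérn design of smoothness $\nu$ in $\mathbb R^D$ satisfies $\mathrm{LA}(w,\kappa)$ of order $d$. If $\nu<1$, one may take $w=2$.

**Proof of Theorem 2:**

**Step 1 (Reduction to Interpolation).** Rescale so that $c_j=1$, and take $w$ from the Finiteness Theorem. For $h=(F,\xi)\in H^s\times\mathbb R^d$, put

$$\|h\|^2=\|F\|_s^2+\|\xi\|^2,\qquad h(j)=F(t_j)+\varsigma_j\xi_j.$$

The functionals $h\mapsto h(j)$ have Gram matrix $\Sigma$. The minimum-norm interpolation formula and block inversion give

$$z_B^\top\Sigma_{B|S}^{-1}z_B=\min\{\|h\|^2:\ h=z\text{ on }B,\ h=0\text{ on }S\}.\tag{10}$$

Fix $S,U$ and $z\neq0$, scaled so that the maximum in (2) is one. For each $B\subset U$ with $|B|\le w$, there is then an interpolant $h_B$ as in (10) with $\|h_B\|\le1$. We must construct one for $U$ with squared norm $O(|U|)$.

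For a smooth compactly supported $\chi$, define $\chi h=(\chi F,(\chi(t_j)\xi_j)_j)$. Then $(\chi h)(j)=\chi(t_j)h(j)$. In particular, multiplication preserves the zeros on $S$.

**Step 2 (Whitney Convexity).** For $j\in U$, let

$$\mathcal K_j=\{J_{t_j}F:\ h=(F,\xi),\ \|h\|\le1,\ h=0\text{ on }S\cup\{j\}\}.$$

This is the image of a closed Hilbert ball under a bounded linear map into $\mathcal P$. It is therefore compact, convex and symmetric.

Let $P=J_{t_j}F\in\mathcal K_j$ come from $h$, and suppose that $P,Q,r$ satisfy (9) at $t_j$. Then $\chi=Q\,\zeta((\cdot-t_j)/r)$ is a cutoff and $\chi P$ is an atom. By Lemma 2,

$$\|\chi F\|_s\le\|\chi(F-P)\|_s+\|\chi P\|_s\lesssim1.$$

Since $\sup|\chi|\lesssim1$, also $\|\chi h\|\lesssim1$. Moreover, $\chi h$ vanishes on $S\cup\{j\}$, and $J_{t_j}(\chi F)=J_{t_j}(PQ)$. So $\mathcal K_j$ is Whitney convex with constant $O(1)$, whatever the set $S$.

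**Step 3 (Compatible Interpolants).** Let $F_B$ be the function component of $h_B$, and put $f_j=J_{t_j}F_{\{j\}}$. For $j\in B$, the difference $h_B-h_{\{j\}}$ vanishes on $S\cup\{j\}$ and has norm at most two. Thus $J_{t_j}F_B\in f_j+2\mathcal K_j$. Also $\|F_B\|_{C^\nu}\lesssim1$.

After dividing all $f_j$ and $F_B$ by a constant, we may apply the Finiteness Theorem. It gives $F^*$ with $\|F^*\|_{C^\nu}\lesssim1$ and $J_{t_j}F^*\in f_j+O(1)\mathcal K_j$ for every $j\in U$. By the definition of $\mathcal K_j$, there are $h^j=(F^j,\xi^j)$ such that

$$\|h^j\|\lesssim1,\qquad h^j(j)=z_j,\qquad h^j=0\text{ on }S,\qquad J_{t_j}F^j=J_{t_j}F^*.$$

**Step 4 (Gluing).** Apply Lemma 3 to $E=\{t_j:j\in U\}$, and put $h=\sum_{j\in U}\Psi_{t_j}h^j$. Then $h=z$ on $U$ and $h=0$ on $S$. Its function component has squared norm $O(|U|)$. Since $\sum_j\Psi_{t_j}^2\le1$, Cauchy–Schwarz bounds the squared norm of its vector component by $\sum_j\|\xi^j\|^2\lesssim|U|$. By (10), this proves (2). ∎

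We can now give the statistical guarantee.

**Theorem 3:** There are constants $C_0,C_1,C_2$, depending only on $K$, such that the following holds. Assume (C1)–(C3), and run Algorithm 1 with $\lambda=C_0\Gamma\ell/n$. With probability at least $1-\delta$:

(a) The algorithm stops after at most $C_2\Gamma^2k\{1+\log_2(\|y\|^2/\sigma^2)\}$ moves. Every model visited has size at most $C_2\Gamma^2k$.

(b) The prediction error satisfies

$$(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)\le C_2\Gamma^2\,\frac{\sigma^2k\ell}{n}.$$

(c) If (C4) also holds, then $\hat S=T$.

For a Matérn design of non-integer smoothness, (C2) holds automatically, with $w$ and $\Gamma$ depending only on $\nu$ and $D$.

**Proof of Theorem 3:** Put

$$a=96\Gamma,\quad b=12\Gamma,\quad L=2ab,\quad M=\lceil5Lk\rceil,\quad\eta=11K^2\sigma^2\ell.$$

Choose $C_0$ so that $\lambda=8a\eta/(n\sigma^2)$. For a model $S$, write $m=|T\setminus S|$ and $q=|S\setminus T|$.

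**Step 1 (A Good Event).** We claim that, with probability at least $1-\delta$,

$$\tfrac n2\gamma^\top\Sigma\gamma\le\|X\gamma\|^2\le\tfrac{3n}2\gamma^\top\Sigma\gamma\quad\text{for all $M$-sparse }\gamma,\tag{11}$$

$$\|(\Pi_{S\cup T}-\Pi_T)\varepsilon\|^2\le\eta q,\qquad\|(\Pi_{S\cup T}-\Pi_S)\varepsilon\|^2\le\eta(m+q)\quad\text{for all }S,\tag{12}$$

and $\frac34n\sigma^2\le\|\varepsilon\|^2\le2n\sigma^2$.

For $r\le n$, the singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001). A union bound over at most $d^M$ supports and (C3) give (11), except with probability $\delta/4$.

A fixed projection $\Pi$ of rank at most $r$ satisfies $\|\Pi\varepsilon\|^2\le K^2\sigma^2(2r+3u)$, except with probability $e^{-u}$ (Hsu et al., 2012). Condition on $X$ and take $u=r\log(16d/\delta)\le3r\ell$. Use $r=q$ for the first bound in (12) and $r=m+q$ for the second. In each case there are at most $d^r$ projections, so the total failure probability is at most $\delta/4$.

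Bernstein's inequality and (C3) give the bounds on $\|\varepsilon\|^2$, except with probability $\delta/4$. From now on we work on the intersection of these events.

**Step 2 (Stable Models).** By (11) and Lemma 1(b), $X^\top X$ satisfies $\mathrm{LA}(w,3\kappa)$ of order $M$. By (12), every model satisfies

$$R(S)\ge R(S\cup T)\ge R(T)-\eta q,\qquad R(T)\ge\tfrac34n\sigma^2-\eta k.\tag{13}$$

Suppose that $S$ is $\tau$-stable, $|S|\le4Lk$ and $\tau\ge2a\eta$. Theorem 1 gives $R(S)+\tau q/a\le R(T)+b\tau m$. Subtracting $R(S\cup T)$ and using (13), we get

$$R(S)-R(S\cup T)+\frac{\tau q}{2a}\le b\tau m.\tag{14}$$

Consequently, using (C3) for the lower bound on $R(S)$,

$$q\le Lm,\qquad|S|\le Lk,\qquad\tfrac12n\sigma^2\le R(S)\le R(T)+b\tau k.\tag{15}$$

**Step 3 (Solution Path).** Initially $\tau=\|y\|^2\ge R(T)\ge2a\eta$, and the empty set is $\tau$-stable. Suppose that a search ends at a model satisfying (15) and the algorithm does not stop. The next level is

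$$\tau'=\tau/2>\lambda n\sigma^2/4=2a\eta.$$

The next search starts with $R_{\tau'}(S)\le R(T)+2L\tau'k$. By (13), every model $S'$ has $R_{\tau'}(S')\ge R(T)+\tau'|S'|/2$. Each move lowers $R_{\tau'}$ by at least $\tau'/2$. This search therefore makes at most $4Lk$ moves and visits only models of size at most $4Lk$. Its final model again satisfies (14) and (15).

By induction, these bounds hold at every level. The algorithm stops at the latest when $\tau\le\lambda n\sigma^2/2=4a\eta$. Since $4a\eta\ge\sigma^2$, part (a) follows.

**Step 4 (Stopping Rule).** Now let $S=\hat S$. The stopping rule and (15) give $\tau\le\lambda(2n\sigma^2+b\tau k)$. By (C3), $\lambda bk\le1/2$, so $\tau\le32a\eta$. Then (14) gives $R(S)-R(S\cup T)\le16L\eta m$.

Since $(I-\Pi_S)X\beta=(\Pi_{S\cup T}-\Pi_S)(y-\varepsilon)$, it follows from (12) that

$$\|(I-\Pi_S)X\beta\|^2\le(4+\sqrt2)^2L\eta m\le30L\eta m.\tag{16}$$

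Also $\|\Pi_S\varepsilon\|^2\le\|\Pi_{S\cup T}\varepsilon\|^2\le\eta(k+q)\le2L\eta k$. Hence $\|X(\hat\beta-\beta)\|^2\le32L\eta k$, and (11) gives part (b).

**Step 5 (Exact Selection).** Suppose that $m\ge1$. Write $(I-\Pi_S)X\beta=X\gamma$, where $\gamma$ is supported on $S\cup T$ and equals $\beta$ on $T\setminus S$. By (11) and (16), $\gamma^\top\Sigma\gamma\le60L\eta m/n$.

Apply Lemma 1(a) for $\Sigma$, conditioning on $S\cap T$, to the restriction of $\gamma$ to $S\triangle T$. For $j\in B\cap(T\setminus S)$, definition (3) gives

$$|\gamma^B|_{S\cap T}\ge\sqrt\Delta\,|\gamma_j^B|/|\beta_j|.$$

For each $j\in T\setminus S$ we have $\sum_B|\gamma^B_j|\ge|\beta_j|$. Each $B$ has at most $w$ members, so summing over $j$ yields

$$m\sqrt\Delta\le w\sum_B|\gamma^B|_{S\cap T}\le\sqrt{\Gamma(m+q)\,\gamma^\top\Sigma\gamma}.$$

Since $m+q\le2Lm$, we obtain $n\Delta\le120\Gamma L^2\eta$. This contradicts (C4) when $C_1$ is large. Thus $m=0$, and (15) gives $q=0$. The last assertion of the theorem is Theorem 2. ∎

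## IV. ANALYSIS OF EXAMPLES

### A. EXAMPLE SETUP

We examine three Matérn designs analytically. In each, $\nu$ is not an integer and $\varsigma_j=0$.

**Example 1 (Lattice Sites):** The sites lie on a lattice of spacing $r\le1$, and $c_j=1$. For $D=1$, $\nu=1/2$ and $r=\log2$, the correlations are $0.5^{|i-j|}$, as in the second example of Xie et al. (2020).

**Example 2 (Paired Sites):** The sites form $d/2$ close pairs that are far from one another. The response depends on the difference within the first pair. This is a spatial version of the classical suppressor example (Miller, 2002).

**Example 3 (Clustered Sites):** The sites are $ru_1,\dots,ru_{b+1}$, where $b=\dim\mathcal P$ and $r\to0$. The points $u_i$ lie in the unit ball and are chosen generically, so that values at any $b$ of them determine a unique member of $\mathcal P$.

### B. RESULTS FOR THE SELECTION CONSISTENCY PROPERTY

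In Example 1, the function $\zeta(5(\cdot-t_j)/r)$ equals one at $t_j$ and vanishes at the other sites. Its norm is $O(r^{-\nu})$ by Lemma 2(b). By (10), $\Delta\gtrsim\beta_{\min}^2r^{2\nu}$, where $\beta_{\min}=\min_{j\in T}|\beta_j|$. Under (C1), exact selection therefore holds with probability at least $1-\delta$ once

$$n\ge C(\nu,D,K)\Big(k+\frac{\sigma^2}{\beta_{\min}^2r^{2\nu}}\Big)\log\frac d\delta .$$

The prediction bound does not involve $r$, and the relevant sites may be adjacent.

The dependence on $\Delta$ cannot be avoided on any design.

**Proposition 1:** Assume (C1) with Gaussian errors, and let $n\Delta\le\sigma^2$. There is a vector $\beta'$ with a different support, of size at most $k+w-2$, such that every selection procedure errs with probability at least $1/4$ under $\beta$ or under $\beta'$.

**Proof of Proposition 1:** Let $j,B$ attain (3). Let $\beta'$ be the coefficient vector of the population projection of $\sum_i\beta_iX_i$ onto the predictors in $(T\cup B)\setminus\{j\}$. The Kullback–Leibler divergence between the two sample laws is $n\Delta/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two error probabilities therefore sum to at least $1/2$. ∎

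The additional factor $\log d$ in (C4) is needed already for independent predictors (Wainwright, 2009).

Example 2 shows that no stopping rule can give ordinary FR the guarantee of Theorem 3.

**Proposition 2:** Let $d$ be even and $1\le u<n$. There is an instance of Example 2 with Gaussian errors, $k=2$, $\sigma=1$ and $\Delta\ge1/2$ on which ordinary FR selects a relevant predictor within $u$ steps with probability at most $3u/d$.

**Proof of Proposition 2:** After rescaling, pair $g$ equals $W_g\pm eZ_g$, where $W_g,Z_g$ are independent standard normal variables. The number $e$ tends to zero with the distance within the pair. Let $y=Z_1+\varepsilon$.

First suppose that the pairs are independent. Then $\Delta=1/(1+e^2)$. As $e\to0$, the FR scores converge to those of a procedure whose candidates are $W_g$ for untouched pairs and $Z_g$ for pairs with one member selected. During its first $n-1$ steps, this procedure almost surely has no ties. For small $e$, FR therefore visits the same pairs in the same order.

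In the limiting procedure, $Z_1$ is not a candidate until pair 1 is touched. Replacing that candidate by an independent copy, while keeping $y$, does not change when this happens. After the replacement, the pairs are exchangeable and independent of $y$. Pair 1 is thus touched within $u$ steps with probability at most $2u/d$.

Finally, fix a small $e$ and move the pairs apart. The Matérn sample law converges in total variation to the law with independent pairs, and $\Delta$ converges to $1/(1+e^2)>1/2$. ∎

On these instances ordinary FR needs order $d$ observations, whereas Algorithm 1 needs order $\log d$. Example 3 shows that smoother fields require a longer lookahead.

**Proposition 3:** The lookahead in Theorem 2 must satisfy

$$w\ge\binom{\lfloor\nu\rfloor+D}{D}+1.$$

In particular, $w=2$ is optimal for $\nu<1$ and is insufficient for $\nu>1$.

**Proof of Proposition 3:** In Example 3, take $S=\emptyset$ and $z=(1,0,\dots,0)$. Any $b$ of the values are interpolated by $\zeta\,P(\cdot/r)$ for a fixed $P\in\mathcal P$. This function has norm $O(r^{-p})$.

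There is a vector $v$, with all entries nonzero, such that $\sum_iv_iP(u_i)=0$ for every $P\in\mathcal P$. If $F$ interpolates all $b+1$ values, Taylor's theorem gives

$$|v_1|=\Big|\sum_iv_iF(ru_i)\Big|\lesssim r^\nu\|F\|_s.$$

By (10), a lookahead $w\le b$ would require $\kappa\gtrsim r^{-2(\nu-p)}$. This is unbounded as $r\to0$. ∎

## V. CONCLUDING REMARKS

The lookahead condition characterizes, up to constants, when all local optima of stepwise regression are near-optimal for every response and sub-design. Matérn designs of non-integer smoothness satisfy it uniformly over all configurations of sites. On these designs, under (C1) and (C3), Algorithm 1 attains the best-subset prediction rate at a cost whose exponent in $d$ does not depend on $k$. Under (C4) it also recovers the true model.

The results have limits. The algorithm needs $w$ and $\lambda$, which depend on $\nu$, $D$ and $K$. The constants inherited from the Finiteness Theorem are not explicit here and may be large. One may take $w=2^{\dim\mathcal P}$ (Shvartsman, 2008), but examining $O(d^w)$ models per move is expensive for smooth fields.

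Two problems remain for future research. Our proof does not cover integer $\nu$, where the Sobolev embedding used above fails. It would also be useful to replace the full list of $w$-subsets by a short list computed from the data.
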